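# The Price of Not Assuming Statistically Independent Tests in Bayesian Software Reliability Assessments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety-critical software can fail in many ways, and each type of failure may have its own target probability of failure on demand (*pfd*). We determine how many operational tests an assessor needs to support all such targets when nothing is assumed about the dependence between tests. Under the usual i.i.d. assumption, the number of tests is at most a *sum* of two costs, one for the complexity of the targets and one for the stringency of the assessment. Without the assumption, the two costs *multiply*. At stringency θ the optimal number of tests is essentially τ ln(1/θ), where τ is the shortest memory with which an exponentially weighted moving average keeps all failure frequencies within their targets. A simple randomised release rule attains this number. No adaptive rule does better, even if the failure process is known to be stationary. The price of dropping the i.i.d. assumption is therefore unbounded. It is logarithmic in the number of unrelated failure types, and linear in the number of failure modes whose consequences are unknown. We give the exact constant in both cases.

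## 1 Introduction

An assessor must decide whether to release an on-demand software system. Its safety case lists $d$ types of failure, such as missed trips, spurious trips and late responses, and sets a *pfd* target for each. The system is tested on a sequence of demands and occasionally fails. The assessor hopes that the outcomes are independent and identically distributed (i.i.d.). But failures may cluster, the environment may have cycles, and the software may change its own state. How much more testing do these doubts require?

Salako and Zhao [1] brought such doubts into *conservative Bayesian inference* (CBI). They treat one failure type, failure-free testing and a stationary two-state Markov model, and show that small doubts can eventually destroy confidence in a *pfd* bound. Among the matters they leave open are multiple failure types, non-stationary and periodic dependence, and failures during testing. They propose handling further doubts by enlarging the model one step at a time.

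We go directly to the largest model, which contains every stochastic process, and optimise over all ways of deciding on release. The contributions are:

1. a theorem giving the optimal number of tests for any finite family of possibly overlapping failure types, uniformly in their number and rarity (Section 5);
2. an explicit release rule that attains this number and is conservative under arbitrary dependence (Section 5.1 and Appendix B);
3. a matching lower bound for all adaptive rules, valid even under stationarity, which is the main technical step (Appendix C);
4. exact asymptotics showing that no constant multiple of the i.i.d. test budget can replace the i.i.d. assumption (Section 6).

Section 2 discusses related work and Section 3 reviews CBI. Section 4 sets up the model. The theorem is stated in Section 5, applied in Section 6 and discussed in Section 7. Section 8 concludes, and the appendices contain the proofs.

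## 2 Related Work

### 2.1 Conservative Bayesian Assessments

CBI originates with Bishop *et al.* [3], who bound the posterior probability of failure on the next demand under i.i.d. testing. The Markov analysis of [1] is extended to observed failures in [2]. Salako and Muhammad [4] show that ignoring the distinction between failure types can make claims optimistic. In [5] they allow time-varying transition probabilities and find that very favourable records may support no useful claim. These works evaluate a given record. They do not determine the least amount of testing that suffices under unrestricted dependence.

### 2.2 Verification without the i.i.d. Assumption

The closest results come from quantum verification. Zhu and Hayashi [6], and Li, Zhu and Hayashi [7], bound the failure probability of an untested item conditional on acceptance, for every source that is accepted with probability at least θ. We adopt their criterion as PK1 below. They treat one failure type in a randomly permuted batch, and obtain randomised tests of length $O(\ln(1/\theta))$.

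Fawzi *et al.* [8] handle many properties at once. They also use random permutations, and give upper bounds with polynomial overhead. Operational demands cannot be permuted, since testing must precede use. Zhang, Seshadri and Knill [9] respect time order. They certify one average quantity by continued spot-checking, and leave multiple properties open in that setting.

To our knowledge, matching bounds for many simultaneous targets have not been given before.

### 2.3 Randomisation and Betting

Secret random stopping is a known defence against adversarial sequences; see Drucker [10] and, for hardware Trojans, Dziembowski *et al.* [11]. Reading a guarantee as the solvency of a gambler follows Shafer and Vovk [12]. Lifshits and Nikitin [13] solve a related one-dimensional control problem, in which an adaptive path must stay above a Wiener process at least energy. Our rule uses Roberts' moving-average chart [14]. Our lower bound uses a version of the "ghost sample" device of empirical process theory.

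## 3 Review: Conservative Bayesian Assessment

In CBI the assessor states only those properties of a prior distribution that the evidence justifies. These are called *prior knowledge* (PK), and they define a set $\mathcal D$ of priors. A claim is conservative if it holds for every prior in $\mathcal D$.

Our evidence is the event $R$ that the system is released. As in [3], the measure of interest is the posterior probability of failure on the next demand. Given targets $b_1,\dots,b_d$, a release rule is **conservative** if

$$\sup_{\Pi\in\mathcal D}\ \Pi(\text{type } i \text{ failure on the first operational demand}\mid R)\le b_i\qquad\text{for all } i. \tag{1}$$

A "demand" can be any unit of operation, including a whole mission.

Condition (1) uses the verdict and not the detailed record. Under unrestricted dependence the full record supports no useful claim. A prior can put nearly all its mass on the sequence that reproduces that record and then fails. The same replay defeats any deterministic rule, so rules must be randomised. A similar point is made in [8].

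## 4 A Model of Testing Outcomes and Release Decisions

**Outcomes.** Demand $t$ has outcome $T_t\in\{0,1\}^d$, where $T_{t,i}=1$ indicates a type $i$ failure. A prior Π is any law for the sequence $T_1,T_2,\dots$. The sequence is independent of the assessor's private randomisation, and it continues into operation after release.

**The engineering goal.** The developers aim for i.i.d. outcomes with some law $P$ on $\{0,1\}^d$. We write $P^\infty$ for the law of this sequence. Within a single demand, $P$ may relate the types in any way. Let $a_i$ be the type $i$ *pfd* under $P$, and assume $0\le a_i<b_i\le 1/2$. Put

$$\mu_i=b_i-a_i,\qquad X_t=\Big(\frac{T_{t,i}-a_i}{\mu_i}\Big)_{i\le d},\qquad \|x\|=\max(0,x_1,\dots,x_d).$$

The function $\|\cdot\|$ is subadditive and positively homogeneous, although not symmetric. A weighted average of the $X_t$ has $\|\cdot\|\le1$ exactly when every weighted failure frequency meets its target. Unmarked expectations and probabilities refer to $P^\infty$.

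**Release rules.** A rule with *budget* $n$ either releases the system just before one of the demands $1,\dots,n$, or rejects it. Given the outcome sequence, let $s_t$ be the probability of release just before demand $t$. Then $s_t\ge0$ depends only on $T_1,\dots,T_{t-1}$, and $\sum_t s_t\le1$. Conversely, any such functions define a rule: draw a uniform $U\in(0,1)$ and release when $s_1+\dots+s_t$ first reaches $U$.

We call any nonnegative functions $s_t$ of the past *stakes*, and write

$$S_t=\sum_{u\le t}s_u,\qquad M_t=\sum_{u\le t}s_uX_u .$$

For a release rule, $\Pi(R)=\mathbb E_\Pi S_n$. Since $T_{t,i}-b_i=\mu_i(X_{t,i}-1)$, the type $i$ posterior in (1) is at most $b_i$ exactly when

$$\mathbb E_\Pi\,[M_{n,i}-S_n]\le0. \tag{2}$$

Fix a producer's risk $\beta\in(0,1)$. A rule is **useful** if it releases with probability at least $1-\beta$ under $P^\infty$.

## 5 The Optimal Conservative Test Budget

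We consider two forms of prior knowledge. The first restricts the prior very little.

**Prior Knowledge 1** (release is plausible). *The prior is arbitrary, except that $\Pi(R)\ge\theta$.*

For a single i.i.d. law, conservatism under PK1 says that a system missing a target passes with probability below θ. So θ plays the role of a significance level. The second form is much more informative.

**Prior Knowledge 2** (confidence in the goal, certainty of stationarity). *The prior is $\theta P^\infty+(1-\theta)Q$ for some stationary process $Q$.*

Fix either PK. Let $N$ be the least budget of a useful, conservative rule. Let $N_{\rm iid}$ be the same quantity when priors must also be mixtures of i.i.d. laws. Write

$$L=\ln\frac1\theta,\qquad D=\min_i \mathrm{kl}(a_i,b_i),\qquad V=\max_i\frac{b_i}{\mu_i^2},$$

where kl is the Bernoulli relative entropy. The standard bounds

$$\frac{(x-y)^2}{2\max(x,y)}\le \mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)} \tag{3}$$

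give $V/2\le1/D\le2V$. Also $V\ge1/\mu_i\ge2$.

The baseline follows from classical facts, namely Berger's intersection–union test [15] and the Chernoff–Stein lemma (Appendix E).

**Proposition.** *As $\theta\to0$, $N_{\rm iid}\sim L/D$. For all $\theta\le1/2$, $N_{\rm iid}\le C_\beta V(L+\ln d)$, where $C_\beta$ depends only on β.*

So under the i.i.d. assumption, a stringent assessment of many targets costs about as much as the hardest single target.

To describe $N$, take a memory length $m>0$, put $q=e^{-1/m}$, and define

$$G(m)=\mathbb E\,\Big\|(1-q)\sum_{j\ge1}q^{j-1}X_j\Big\|,\qquad \tau(\gamma)=\inf\{m>0:G(m)\le\gamma\}.$$

Here $G(m)$ is the expected largest excess of an exponentially weighted failure frequency over its goal, in units of the margins $\mu_i$. It is nonincreasing and tends to zero (Appendix A). It involves only the i.i.d. goal, so it can be estimated by simulation.

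**Theorem.** *For every $\varepsilon,\beta\in(0,1)$ there are $C<\infty$ and $\theta_0>0$, depending only on ε and β, with the following property. For all $d$, all $P$, all targets with $a_i<b_i\le1/2$ and all $\theta\le\theta_0$, under either PK1 or PK2,*

$$(1-\varepsilon)\,\tau(1+\varepsilon)-CV\ \le\ \frac{N}{\ln(1/\theta)}\ \le\ (1+\varepsilon)\,\tau(1-\varepsilon)+CV, \tag{4}$$

*and also $N\ge VL/C$.*

The error term $V$ is of the order of the i.i.d. cost $1/D$. Thus, up to an arbitrarily small change in the margins, $N$ always has order $(V+\tau(1))L$. Whenever dropping the i.i.d. assumption costs a large factor, (4) also gives the leading constant.

### 5.1 A Rule That Attains the Bound

Choose $m=\tau(1-\varepsilon)+C_1V$, with $C_1$ as in Appendix B. Put $q=e^{-1/m}$ and $\kappa=\varepsilon/8$. Draw a secret uniform $U$, and start with a weight $W=\kappa\theta$ and a chart value $y=0\in\mathbb R^d$. For $t=1,\dots,\lceil(1+\varepsilon)mL\rceil$:

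1. Stake $W(1/q-1)$. Release if the total staked so far is at least $U$.
2. Otherwise test demand $t$, and set $W\leftarrow W/q$ and $y\leftarrow qy+(1-q)X_t$.
3. If $\|y\|>1-\varepsilon/2$, raise an *alarm*: set $W\leftarrow\kappa W$ and $y\leftarrow0$.

Reject if the budget runs out. The chance of release grows geometrically while the chart is quiet, and each alarm sets it back. The rule uses $P$ only through the $a_i$ and $m$.

### 5.2 Why the Costs Multiply

Think of $S_t-M_{t,i}$ as the winnings from betting against type $i$ failures. Conservatism essentially requires that none of these $d$ accounts can fall more than about θ into debt. There is only one release decision, so all accounts must use the *same* stakes.

The total stake must grow from about θ to about 1. If it grows by a factor $e$ every $m$ demands, each balance is dominated by the last $m$ or so outcomes. The law of large numbers must then take effect for all types at once within $m$ demands. This suggests $m\ge\tau$ for each of the $L$ growth steps. The difficulty is to show that stakes which react to the outcomes cannot do better.

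## 6 Results: Applying the Theorem

The corollaries below are proved in Appendix D. The first limits the price for $d$ types.

**Corollary 1.** *There is a constant $C'$, depending only on β, such that $N\le C'\,V\ln(d+1)\,L$ for all $\theta\le1/C'$.*

### 6.1 Unrelated Failure Types

**Corollary 2.** *Suppose that under $P$ the $d$ types are independent, each with pfd $a>0$ and target $b\le1/2$. Keep $b/a>1$ fixed; $a$ may vary with $d$. As $d\to\infty$ and $\theta\to0$, at any relative speeds,*

$$N\sim\frac{\ln d\,\ln(1/\theta)}{I(a,b)},\qquad I(a,b)=\max_{u\ge0}\Big\{ub-\int_0^u\frac{\ln(1-a+ae^v)}{v}\,dv\Big\}.$$

So Corollary 1 cannot be improved in order. For rare failures with $b=2a$, one finds $I\approx0.719a$ and $D\approx0.307a$. Taking θ to zero first, the price $N/N_{\rm iid}$ then grows like $0.43\ln d$.

### 6.2 Failure Modes with Unknown Consequences

A component may be assessed before anyone knows which of its failure modes will be hazardous in a given installation. The claim must then cover every set of modes.

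**Corollary 3.** *Suppose that under $P$ there are $r$ mutually exclusive failure modes, each with probability $p/r$, where $0<p\le1/4$. For each nonempty set $E$ of modes, let "some mode in $E$ occurs" be a type, with target $p|E|/r+\Delta p$. As $r\to\infty$, $\Delta\to0$ and $\theta\to0$, at any relative speeds,*

$$N\sim\frac{r\,\ln(1/\theta)}{4\pi\Delta^2p},\qquad\text{whereas}\qquad \frac1D\sim\frac{2(1-p)}{\Delta^2p}.$$

Taking θ to zero first, the price is asymptotic to $r/(8\pi(1-p))$. More generally, the i.i.d. assessor needs $O((r+L)/(\Delta^2p))$ tests, while the skeptical assessor needs order $rL/(\Delta^2p)$.

## 7 Discussion

### 7.1 What the i.i.d. Assumption Buys

The assumption is not needed for validity. One rule protects every assessor who regards release as plausible, whatever they believe about clustering, drift or cycles. The cost also remains logarithmic in $1/\theta$.

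The assumption is needed for economy when a safety case has many parts, and stationarity is no substitute. The lower bound uses only i.i.d. processes and periodic sequences with a uniformly random phase. These are stationary Markov chains of finite order. An assessor who keeps raising the order of a Markov model, in the spirit of [1], will therefore eventually face the full price.

The point mass in PK2 is inessential to the lower bound. Replace $P^\infty$ in that prior by any fixed law, such as a continuous mixture of i.i.d. laws. Inequality (7) below then holds with θ multiplied by $\max_i b_i/\mu_i$, and the rest of the proof is unchanged.

### 7.2 Limitations and Future Work

The guarantee concerns the first demand or mission after release, conditional on the verdict. It does not bound a long-run failure frequency, which no finite test can do under arbitrary dependence. It also requires a correct test oracle, and an outcome process that does not react to the act of release.

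The constants $C$ and $1/\theta_0$ are large and not optimised. For a small number of types, the theorem gives $N$ only up to a constant factor. Exact budgets for that case, and for moderate θ, are not determined here.

## 8 Conclusions

Conservative claims about many failure types can be supported without any assumption on the dependence between tests. The optimal budget is the memory length of a moving-average chart multiplied by $\ln(1/\theta)$. Neither adaptivity nor knowledge of stationarity reduces it to leading order when the price is large. The value of the i.i.d. assumption thus grows without bound with the complexity of the claim.

## Appendix A: Preliminaries

For a nonnegative summable sequence $w$, put $f_w=\|\sum_tw_tX_t\|$ and $h(w)=\mathbb Ef_w$.

**Lemma 1.**

*(a) The function $h$ is positively homogeneous, countably subadditive, unchanged by reordering the weights or inserting zeros, and nondecreasing in each weight.*

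*(b) $\operatorname{Var}f_w\le V\,(\max_tw_t)\,\big(h(w)+\sum_tw_t\big)$.*

*Proof.* (a) Only monotonicity needs an argument. As a function of one weight, $h$ is convex. By Jensen's inequality it is smallest at zero, since the $X_t$ are independent and centred.

(b) By taking limits, assume that finitely many weights are nonzero. Let $f^{(t)}$ be $f_w$ with $T_t$ replaced by the zero vector. If $f_w=0$, then every $f^{(t)}=0$. Otherwise let coordinate $i$ attain the maximum, so that $0\le f_w-f^{(t)}\le w_tT_{t,i}/\mu_i$. Hence

$$\sum_t(f_w-f^{(t)})^2\le(\max_t w_t)\sum_t\frac{w_tT_{t,i}}{\mu_i^2}=(\max_t w_t)\Big(\frac{f_w}{\mu_i}+\frac{a_i}{\mu_i^2}\sum_tw_t\Big).$$

Now use the Efron–Stein inequality [16, Ch. 3]: $\operatorname{Var}f\le\sum_t\mathbb E(f-f^{(t)})^2$ whenever each $f^{(t)}$ does not depend on the $t$-th of the independent variables. ∎

**Monotonicity of $G$.** Let $q<q'$. The geometric weights with ratio $q'$ are a mixture of shifts of those with ratio $q$, because

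$$\frac{(1-q')(1-qz)}{(1-q)(1-q'z)}$$

is a probability generating function. By Lemma 1(a), $G$ is nonincreasing. Bounding each coordinate by its standard deviation gives $G(m)\le d\sqrt{V/m}\to0$.

**Reductions.** For a useful rule, every prior satisfying PK2 has $\Pi(R)\ge(1-\beta)\theta$. So conservatism under PK1 at level $(1-\beta)\theta$ implies conservatism under PK2 at level θ. This change of level alters $L$ by a constant.

Also, decreasing ε only strengthens (4). It therefore suffices to prove the upper bound under PK1, and the lower bounds under PK2 with $1-6\varepsilon$ in place of the factor $1-\varepsilon$. We may assume $\varepsilon\le\min(\beta,1-\beta,1/10)$ and $\theta\le1/2$. Throughout Appendices B and C, "large" and "small" refer to thresholds depending only on ε.

## Appendix B: Proof of the Upper Bound

Consider the rule of Section 5.1 with budget $n=\lceil(1+\varepsilon)mL\rceil$. This budget satisfies the upper bound in (4). Note that $G(m)\le1-\varepsilon$ and $m\ge C_1V$.

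Run the recursion on the whole outcome sequence, ignoring release. This gives *nominal* stakes. The actual stakes are the nominal ones, cut off when their total reaches 1. Write $W_0=\kappa\theta$.

**The rule is conservative.** Before each update, $\|y\|\le1-\varepsilon/2$. Since $\|X_t\|\le V$ and $1-q\le1/m$, the updated chart has $\|y\|\le1-\varepsilon/4=1-2\kappa$, provided $C_1\ge4/\varepsilon$.

We claim that, for the nominal stakes and on every outcome sequence,

$$(1-\kappa)(W_0+S_t)-M_{t,i}\ \ge\ W\,(1-\kappa-y_i)\ \ge\ 0\qquad\text{for all } i. \tag{5}$$

The first inequality is an equality at the start. An update with stake $s$ increases $W$ by $s$ and $Wy$ by $sX_t$, so both sides change equally. An alarm changes the middle term from at least $\kappa W$ to $\kappa(1-\kappa)W$, where $W$ is the weight before the alarm. This proves (5).

Cutting off the last stake gives a convex combination of two consecutive pairs $(S_t,M_t)$. So the actual stakes also satisfy $M_{n,i}\le(1-\kappa)(\kappa\theta+S_n)$. If $\Pi(R)\ge\theta$, then

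$$\mathbb E_\Pi M_{n,i}\le(1-\kappa)(1+\kappa)\Pi(R)\le\mathbb E_\Pi S_n,$$

which is (2).

**Alarms are rare under the goal.** Let $y_t$ be the chart started at zero and never reset. Lemma 1 gives $\mathbb E\|y_t\|\le1-\varepsilon$ and $\operatorname{Var}\|y_t\|\le2V/m$.

Put $k=\lfloor\varepsilon m/4\rfloor\ge\varepsilon m/8$, and fix a time $u\ge k$. The process $q^{u-t}y_t$, $t\le u$, is a martingale. Hence $\big(q^{u-t}\|y_t\|-1+\varepsilon\big)_+^2$ is a submartingale. If $\|y_t\|>1-\varepsilon/2$ for some $t\in(u-k,u]$, then $q^{u-t}\|y_t\|>1-3\varepsilon/4$. Doob's maximal inequality gives

$$\Pr\Big(\max_{u-k<t\le u}\|y_t\|>1-\varepsilon/2\Big)\le\frac{16}{\varepsilon^2}\operatorname{Var}\|y_u\|\le\frac{32}{\varepsilon^2C_1}. \tag{6}$$

Let $H=8\varepsilon^{-2}\ln(1/\kappa)$. At most $8H/\varepsilon+1$ such windows cover the first $Hm$ demands. For large $C_1$, the time to the first alarm therefore exceeds $Hm$ with probability at least $1/2$.

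**The rule is useful.** Under $P^\infty$, the times between alarms are i.i.d. Call such a time *long* if it exceeds $Hm$. At most $n/(Hm)$ long times are completed by demand $n$. So the number $F$ of alarms is less than the index of the $(\lfloor n/(Hm)\rfloor+1)$-th long time, and $\mathbb EF\le2(n/(Hm)+1)$.

By Markov's inequality, $F\le(2/\varepsilon)(n/(Hm)+1)$ with probability at least $1-\varepsilon$. On this event the final weight $W_n=\kappa\theta\, e^{n/m}\kappa^F$ satisfies

$$\ln W_n\ \ge\ -L+\Big(1-\frac\varepsilon4\Big)\frac nm-\Big(1+\frac2\varepsilon\Big)\ln\frac1\kappa\ \ge\ \frac{\varepsilon L}2-\Big(1+\frac2\varepsilon\Big)\ln\frac1\kappa .$$

For small θ this gives $W_n\ge2$. The nominal stakes then total at least $W_n-W_0\ge1$, so release is certain. Thus the rule releases with probability at least $1-\varepsilon\ge1-\beta$. ∎

## Appendix C: Proof of the Lower Bounds

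Fix a useful rule with budget $n$ that is conservative under PK2. Under $P^\infty$ we have $\mathbb EM_n=0$ and $\varepsilon\le\mathbb ES_n\le1$. So (2) implies, for every stationary $Q$ and every $i$,

$$\mathbb E_Q[M_{n,i}-S_n]\le\frac\theta{1-\theta}\le2\theta. \tag{7}$$

### C.1 The Cost of the Hardest Type

For $x\in(b_i,1)$, let $Q$ be i.i.d. with type $i$ *pfd* $x$, and with the same conditional law of the other coordinates as $P$ wherever that is defined. The relative entropy of $P$ from $Q$ is $\mathrm{kl}(a_i,x)$ per demand. By (7),

$$Q(R)\le\frac{2\theta\mu_i}{x-b_i}. \tag{8}$$

Take $i$ attaining $V$, and $x=b_i+\mu_i/2\le3/4$. Then $Q(R)\le4\theta$, and $\mathrm{kl}(a_i,x)\le9/V$ by (3). The data-processing inequality gives

$$9n/V\ \ge\ \mathrm{kl}\big(P^\infty(R),Q(R)\big)\ \ge\ \varepsilon\ln\frac1{4\theta}-\ln2 .$$

Hence $n\ge\varepsilon VL/18$ for small θ.

### C.2 Stationarity Forces Solvency on Every Sequence

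**Lemma 2.** *Put $c=6\theta/\varepsilon$. There are stakes, vanishing after some time $n'\le(1+\varepsilon)n$, whose totals satisfy*

$$\|M_t\|\le c+S_t\qquad\text{for all } t \text{ and all outcome sequences}, \tag{9}$$

*and $\Pr(S_{n'}>\varepsilon/2)\ge\varepsilon/2$.*

*Proof.* We start a copy of the given rule at every demand and add up the stakes. Set $T_t=\mathbf 1=(1,\dots,1)$ for $t\le0$, and define

$$\sigma_t=\sum_{j=1}^ns_j(T_{t-j+1},\dots,T_{t-1}),\qquad t\ge1 .$$

Fix any outcomes $T_1,\dots,T_u$ with $u\le2n$. Form the periodic sequence whose period is $n$ copies of $\mathbf 1$ followed by $T_1,\dots,T_u$. Let $Q$ be the law of this sequence with a uniformly random phase. Then $Q$ is stationary.

The left side of (7) is the average, over the $n+u$ positions $t$ of a period, of $(X_{t,i}-1)$ times the combined stake of all copies at $t$. At positions $1,\dots,u$ that combined stake is $\sigma_t$. At the other positions $X_{t,i}-1>0$. Dropping those positions gives

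$$\sum_{t\le u}\sigma_t(X_{t,i}-1)\le2\theta(n+u)\le6\theta n .$$

Put $n_0=\lceil\varepsilon n\rceil$ and $n'=n+n_0-1$. Use the stakes $\sigma_t/n_0$ for $t\le n'$, and zero afterwards. They satisfy (9).

The copies started at demands $1,\dots,n_0$ all finish by time $n'$. The average of their total stakes is at most $S_{n'}$, lies in $[0,1]$, and has mean at least ε. It therefore exceeds $\varepsilon/2$ with probability at least $\varepsilon/2$. ∎

### C.3 Adaptive Stakes Do Little Better Than Their Means

Let $Z_1,Z_2,\dots$ be independent, each the average of $k$ independent copies of $X_1$. Put

$$h_k(w)=\mathbb E\Big\|\sum_jw_jZ_j\Big\|,\qquad g=\mathbb E\|Z_1\|.$$

The function $h_k$ inherits the properties in Lemma 1(a).

**Lemma 3.** *For every integer $J\ge1$ and every $\omega>0$ there is a constant $C(J,\omega)$ with the following property. Let $k>k'\ge C(J,\omega)V$ be integers. Consider $J$ consecutive stretches of $k-k'$ demands each, with i.i.d. outcomes of law $P$ independent of an earlier history. Let $M_0$ be an integrable, mean-zero vector determined by that history. Let the stakes on these demands depend on the history and on previous outcomes, and total at most 1. If $x_j$ is the expected total stake in stretch $j$, then*

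$$h_k(x_1,\dots,x_J)\le\mathbb E\Big\|M_0+\sum_ts_tX_t\Big\|+\omega(1+g).$$

*Proof.* Add $k'$ independent "ghost" outcomes of law $P$ to each stretch, making a block of size $k$. The stakes never see the ghosts. Let $Z_j$ be the average of $X$ over block $j$, and $Z'_j$ the average over its ghosts. Let $B_j\in[0,1]$ be the total stake in stretch $j$.

Write $\mathcal S=\{\pi\in\mathbb R^d:\pi\ge0,\ \sum_i\pi_i\le1\}$, so that $\|z\|=\max_{\pi\in\mathcal S}\pi\cdot z$.

*Step 1: one direction serves all stake profiles.* Let $\pi^0\in\mathcal S$ attain $\|\sum_jx_jZ_j\|$, and put $\xi_j=\mathbb E[\pi^0\cdot Z_j]$. Then $\xi\cdot w\le h_k(w)$ for all $w\ge0$, with equality at $w=x$. Define

$$\zeta=\max_{w\in[0,1]^J}\Big(\xi\cdot w-\Big\|\sum_jw_jZ_j\Big\|\Big).$$

Apply the minimax theorem to the function $\sum_jw_j(\pi\cdot Z_j-\xi_j)$ on $\mathcal S\times[0,1]^J$, which is affine in each argument. It gives $\pi\in\mathcal S$, depending only on $Z_1,\dots,Z_J$, such that

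$$\sum_jw_j\,\pi\cdot Z_j\ \ge\ \xi\cdot w-\zeta\qquad\text{for all } w\in[0,1]^J. \tag{10}$$

The $Z_j$ take finitely many values, so π is measurable.

*Step 2: ζ is small.* Fix an integer $K$. Round each coordinate of $w$ up to a multiple of $1/K$, obtaining $w'$. Then

$$\xi\cdot w\le h_k(w'),\qquad\Big\|\sum_j w_jZ_j\Big\|\ge\Big\|\sum_j w'_jZ_j\Big\|-\frac1K\sum_j\|Z_j\|.$$

There are $(K+1)^J$ possible $w'$. For each of them, Lemma 1(b) bounds the variance of $\|\sum_j w'_jZ_j\|$ by $JV(1+g)/k$. Therefore

$$\mathbb E\zeta\le\frac{Jg}K+(K+1)^J\sqrt{JV(1+g)/k}. \tag{11}$$

*Step 3: exchange real outcomes with ghosts.* Swap the outcome of demand $t$ with a ghost in the same block. This preserves the joint law of all outcomes. It leaves π unchanged, since π depends only on block averages. It leaves $s_t$ unchanged, since $s_t$ depends only on the past. Averaging over the ghosts and summing over $t$ gives

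$$\mathbb E\sum_ts_t\,\pi\cdot X_t=\mathbb E\sum_jB_j\,\pi\cdot Z'_j. \tag{12}$$

Now condition on the unordered contents of all the blocks. Then π is fixed, and the ghosts of block $j$ are a uniform sample of size $k'$, drawn without replacement. The conditional variance of $Z'_{j,i}$ is at most

$$\frac1{k'}\cdot\frac{\text{frequency of type } i \text{ in block } j}{\mu_i^2}=\frac1{k'}\Big(\frac{a_i}{\mu_i^2}+\frac{Z_{j,i}}{\mu_i}\Big)\le\frac{V(1+\|Z_j\|)}{k'}.$$

Its conditional mean is $Z_{j,i}$. Hence

$$\mathbb E\,|\pi\cdot(Z'_j-Z_j)|\le\sqrt{V(1+g)/k'}. \tag{13}$$

*Step 4: combine.* Since π is independent of $M_0$, we have $\mathbb E[\pi\cdot M_0]=0$. Use (12) and (13), and then (10) with $w=(B_1,\dots,B_J)$:

$$\mathbb E\Big\|M_0+\sum_ts_tX_t\Big\|\ \ge\ \mathbb E\sum_jB_j\,\pi\cdot Z'_j\ \ge\ \xi\cdot x-\mathbb E\zeta-J\sqrt{V(1+g)/k'} .$$

Here $\xi\cdot x=h_k(x)$. By (11), the two error terms total at most

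$$(1+g)\Big[\frac JK+\big(J+(K+1)^J\sqrt J\big)\sqrt{V/k'}\Big].$$

Take $K\ge2J/\omega$, and then $C(J,\omega)$ sufficiently large. ∎

### C.4 A Limit on the Growth of the Stakes

For an integer $J$, put $A=32\varepsilon^{-3}e^{\varepsilon J/4}$. Fix $J$ so large that $\ln(A+1)\le(1+\varepsilon)\varepsilon J/4$.

From now on $S_t$ and $M_t$ refer to the stakes of Lemma 2. For $v\ge c$, let $\nu(v)$ be the largest $t\in\{0,\dots,n'\}$ with $S_t\le v$. This is a stopping time, because $S_{t+1}$ is known at time $t$.

**Lemma 4.** *There is $C_2=C_2(\varepsilon)$ with the following property. If $m\ge C_2V$ and $G(m)\ge1+\varepsilon$, then there is an integer $\ell\ge(1-3\varepsilon)\,m\ln(A+1)$ such that, for every $v\ge c$,*

$$\Pr\big(S_{\nu(v)+\ell}-S_{\nu(v)}\ge Av\big)\le\varepsilon^2/4 .$$

*Proof.* Put

$$k=\lfloor\varepsilon m/4\rfloor,\qquad k'=\lceil\varepsilon k\rceil,\qquad\ell=J(k-k'),\qquad\omega=\varepsilon^4e^{-\varepsilon J/4}/408 .$$

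For large $C_2$ we have $k'\ge C(J,\omega)V$, $k\ge\varepsilon m/8$ and $k-k'\ge(1-2\varepsilon)\varepsilon m/4$. The last inequality and the choice of $J$ give the stated bound on ℓ.

Write $\nu=\nu(v)$. Take the stakes on the ℓ demands after ν, cut them off when their total reaches $Av$, and divide them by $Av$. Split these demands into $J$ equal stretches. Let $x_j$ be the expected rescaled stake in stretch $j$, and set $x_j=0$ for $j>J$. The probability in the lemma is at most $\sum_jx_j$.

The outcomes after ν are i.i.d. and independent of the past. By optional stopping, $M_0=M_\nu/(Av)$ has mean zero. Inequality (9) survives the cut-off by convexity, and $c+S_\nu\le2v$. Apply Lemma 3 with all stakes after stretch $t$ set to zero, and reverse the order of the weights. For every $t\ge1$ this gives

$$h_k(x_t,x_{t-1},\dots,x_1)\le\alpha+\sum_{j\le t}x_j,\qquad\alpha=\frac2A+\omega(1+g). \tag{14}$$

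We next average these profiles into a geometric one. Put

$$\rho=e^{-k/m},\qquad\hat x=\sum_j\rho^jx_j,\qquad\widehat G=(1-\rho)\,h_k(1,\rho,\rho^2,\dots).$$

Then

$$\sum_{t\ge1}\rho^t\,(x_t,x_{t-1},\dots,x_1,0,\dots)=\hat x\,(1,\rho,\rho^2,\dots).$$

Multiply (14) by $(1-\rho)\rho^t$ and sum over $t$. Subadditivity gives $\widehat G\hat x\le\alpha+\hat x$, that is,

$$(\widehat G-1)\,\hat x\le\alpha. \tag{15}$$

The weights on individual outcomes in $\widehat G$ are those in $G(m)$, averaged over blocks of length $k$. Each averaged weight is at least ρ times the original. So Lemma 1(a) gives

$$\widehat G\ge\rho\,G(m)\ge(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2 .$$

In particular $\widehat G/(\widehat G-1)\le3/\varepsilon$. Monotonicity also gives $\widehat G\ge(1-\rho)g$. Since $1-\rho\ge\varepsilon/16$, it follows that $1+g\le17\widehat G/\varepsilon$. Substituting in (15),

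$$\sum_jx_j\le\rho^{-J}\hat x\le e^{\varepsilon J/4}\Big(\frac4{\varepsilon A}+\frac{51\,\omega}{\varepsilon^2}\Big)=\frac{\varepsilon^2}4 .\qquad∎$$

### C.5 Completing the Proof

If $\tau(1+\varepsilon)\le C_2V$, the lower bound in (4) is trivial once $C\ge C_2$. Otherwise take any $m$ with $C_2V\le m<\tau(1+\varepsilon)$. Then $G(m)>1+\varepsilon$, so Lemma 4 applies.

Define levels $v_u=c(A+1)^u$ for $0\le u\le u^*$, where

$$u^*=\Big\lfloor\frac{\ln(\varepsilon/(2c))}{\ln(A+1)}\Big\rfloor\ \ge\ \frac{(1-\varepsilon)L}{\ln(A+1)}$$

for small θ. Thus $v_{u^*}\le\varepsilon/2$. Call a level $u<u^*$ *fast* if the event of Lemma 4 occurs for $v_u$, and *slow* otherwise.

By Markov's inequality, more than $\varepsilon u^*$ levels are fast with probability at most $\varepsilon/4$. By Lemma 2, $S_{n'}>\varepsilon/2$ with probability at least $\varepsilon/2$. So there is an outcome sequence on which $S_{n'}>\varepsilon/2$ and at least $(1-\varepsilon)u^*$ levels are slow.

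On this sequence, each slow level satisfies $S_{\nu(v_u)+\ell}<v_{u+1}<S_{n'}$. Hence $\nu(v_{u+1})\ge\nu(v_u)+\ell$. Summing over the slow levels,

$$(1+\varepsilon)n\ \ge\ n'\ \ge\ (1-\varepsilon)u^*\ell\ \ge\ (1-\varepsilon)^2(1-3\varepsilon)\,mL .$$

Therefore $n\ge(1-6\varepsilon)mL$. Let $m$ increase to $\tau(1+\varepsilon)$. With the reductions of Appendix A, this proves the theorem. ∎

## Appendix D: Proofs of the Corollaries

Write $y=(1-q)\sum_{j\ge1}q^{j-1}X_j$, so that $G(m)=\mathbb E\|y\|$. Each weight is at most $1/m$, and the squared weights sum to $(1-q)/(1+q)\le1/m$.

**Corollary 1.** Put $\lambda=m/(4V)$. We have $X_{t,i}\le V$ and $\mathbb EX_{t,i}^2\le V$. Since $e^x\le1+x+x^2$ for $x\le1$, it follows that $\mathbb Ee^{\lambda y_i}\le e^{\lambda^2V/m}$. Jensen's inequality gives

$$G(m)\le\frac{\ln(d+1)}\lambda+\frac{\lambda V}m=\frac{4V\ln(d+1)}m+\frac14 .$$

So $\tau(1/2)\le16V\ln(d+1)$. Apply the theorem with $\varepsilon=1/2$. ∎

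**Corollary 2.** Write $z^*=b/a$. By passing to subsequences, assume $a\to a_*\in[0,1/(2z^*)]$. Define

$$\psi(v)=\lim \frac{\ln(1-a+ae^v)}a,\qquad\Lambda(u)=\int_0^u\frac{\psi(v)}v\,dv .$$

When $a_*=0$, $\psi(v)=e^v-1$. The function Λ is finite, smooth and strictly convex on $\mathbb R$. On $[0,\infty)$ its derivative increases from 1 to $1/a_*$. Its Legendre transform $\Lambda^*$ is therefore continuous and strictly increasing on $[1,1/a_*)$. Moreover $I(a,b)/a\to\Lambda^*(z^*)$, because the concave functions being maximised converge locally uniformly and the limit has a unique finite maximiser.

Take $m=\lambda\ln d/a$ for a constant $\lambda>0$. Let $Y_i=a+(b-a)y_i$ be the weighted frequency of type $i$. For each real $u$, a Riemann sum gives

$$\frac1{am}\ln\mathbb Ee^{umY_i}=\frac1{am}\sum_{j\ge0}\ln\big(1-a+ae^{um(1-q)q^j}\big)\longrightarrow\int_0^\infty\psi(ue^{-x})\,dx=\Lambda(u).$$

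The limit is finite and differentiable everywhere. The Gärtner–Ellis theorem [17, Thm 2.3.6] therefore gives a large deviation principle for $Y_i/a$, with speed $am$ and rate $\Lambda^*$. In particular,

$$\Pr(Y_i>za)=d^{-\lambda\Lambda^*(z)+o(1)}\qquad\text{for }1<z<1/a_* .$$

Fix $\gamma\in(0,2)$, put $z_\gamma=1+\gamma(z^*-1)$, and choose $\lambda=1/\Lambda^*(z_\gamma)$. The $Y_i$ are independent, so $\max_iY_i/a\to z_\gamma$ in probability. Equivalently, $\|y\|\to\gamma$ in probability.

Since $V/m\to0$, Lemma 1(b) gives $\operatorname{Var}\|y\|=o(1+G(m))$. By Chebyshev's inequality, $G(m)\to\gamma$. As $G$ is monotone and $\Lambda^*$ is continuous,

$$\tau(\gamma)\sim\frac{\ln d}{a\,\Lambda^*(z_\gamma)} .$$

Finally $V=O(1/a)=o(\tau(\gamma))$. Apply (4) and let $\varepsilon\to0$. ∎

**Corollary 3.** Let $Y_j$ be the weighted frequency of mode $j$. The worst set $E$ consists of the modes with $Y_j>p/r$. Hence

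$$G(m)=\frac r{\Delta p}\,\mathbb E\,(Y_1-p/r)_+ .$$

Take $m=\lambda r/(\Delta^2p)$ for a constant $\lambda>0$. The standard deviation σ of $Y_1$ satisfies

$$\sigma^2=\frac pr\Big(1-\frac pr\Big)\frac{1-q}{1+q}\sim\frac{\Delta^2p^2}{2\lambda r^2}.$$

Each centred summand of $Y_1$ is at most $1/m=O(\Delta\sigma)$ in absolute value. By Lindeberg's theorem, $(Y_1-p/r)/\sigma$ is asymptotically standard normal. It is uniformly integrable, having variance 1. So $\mathbb E(Y_1-p/r)_+\sim\sigma/\sqrt{2\pi}$, and $G(m)\to(4\pi\lambda)^{-1/2}$. Thus

$$\tau(\gamma)\sim\frac r{4\pi\gamma^2\Delta^2p}.$$

Since $V=(1+\Delta)/(\Delta^2p)=o(\tau(\gamma))$, the formula for $N$ follows from (4).

For $D$, note that

$$\mathrm{kl}(a,a+\Delta p)=\int_0^{\Delta p}\frac{u\,du}{(a+u)(1-a-u)}$$

decreases in $a$ while $a+\Delta p\le1/2$. Hence $D=\mathrm{kl}(p,p+\Delta p)\sim\Delta^2p/(2(1-p))$. ∎

## Appendix E: The i.i.d. Baseline

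As in Appendix A, we prove upper bounds under PK1 and the lower bound under PK2.

Fix $\eta\in(0,1/2)$. Run $n$ tests, and release if each observed frequency is at most $a_i+\eta\mu_i$. This rule has budget $n+1$. By the Chernoff bound and (3), it rejects under $P^\infty$ with probability at most $d\,e^{-n\eta^2/(2V)}$.

**Asymptotic upper bound.** Put $D_\eta=\min_i\mathrm{kl}(a_i+\eta\mu_i,\,b_i-\eta\mu_i)$. An i.i.d. law whose type $i$ *pfd* exceeds $b_i-\eta\mu_i$ passes with probability at most $e^{-nD_\eta}$. For any mixture Π of i.i.d. laws, release followed by a type $i$ failure therefore has probability at most $(b_i-\eta\mu_i)\Pi(R)+e^{-nD_\eta}$. So the rule is conservative once $e^{-nD_\eta}\le\eta\theta\min_i\mu_i$. Let $\theta\to0$, and then $\eta\to0$, to obtain $\limsup N_{\rm iid}/L\le1/D$.

**Uniform upper bound.** Take $\eta=1/4$ and $n\ge32V\ln(4d/(\beta\theta))$. The rule is then useful. If an i.i.d. law $Q$ has type $i$ *pfd* $a_i+z\mu_i$, then $\mathbb E_QM_{n+1,i}=zQ(R)$. For $z\ge3/4$, the Chernoff bound and (3) give

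$$zQ(R)\le ze^{-nz/(6V)}\le e^{-n/(16V)}\le\theta/4 .$$

Hence $\mathbb E_\Pi M_{n+1,i}\le\frac34\Pi(R)+\theta/4\le\Pi(R)$, which is (2).

**Lower bound.** Inequality (8) uses only i.i.d. laws, and gives $Q(R)=O(\theta)$ for each fixed $x>b_i$. The Chernoff–Stein lemma [17, §3.4] says that a test on $n$ samples which accepts $P$ with probability at least $1-\beta$ accepts $Q$ with probability at least $\exp(-n(\mathrm{kl}(a_i,x)+o(1)))$. So $\liminf N_{\rm iid}/L\ge1/\mathrm{kl}(a_i,x)$. Take $i$ attaining $D$ and let $x\downarrow b_i$. ∎
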